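# The Cost of Staying Positive Definite in Stochastic Natural Gradient Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for stochastic natural gradient variational inference (NGVI) ask for a gradient estimator that is unbiased and keeps the precision matrix positive definite. The reparameterization estimator is cheap but can leave the domain, and Price's estimator needs a full $d\times d$ Hessian. We ask how many automatic differentiation calls per step the two properties require together. For a fixed condition number $\kappa$, the answer is $(1+o(1))\log d/(2\log\rho)$, where $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. An explicit estimator attains this count. The lower bound covers all adaptive randomized estimators, needs no variance assumption, and already holds for conjugate likelihoods. Below the threshold, apart from a narrow window, we determine the least possible bias up to an absolute constant. Without a lower bound on the curvature, exactly $d$ calls are needed.

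## 1 Introduction

With a Gaussian variational family, a stochastic natural gradient step averages the current precision with an estimate of the expected Hessian. If the average is not positive definite, the next iterate is not a distribution. Wu and Gardner (2024) therefore prove their $\mathcal O(1/t)$ rate for stochastic gradients that are unbiased and respect the domain. They note that naive automatic differentiation need not respect it, and they turn to Price's estimator, which forms the whole Hessian. The more general analysis of Guilmeau et al. (2026) makes the same two assumptions and, for sampled gradients, meets them in the same way.

For a black-box model, a Hessian costs $d$ Hessian–vector products. One product suffices for unbiasedness, and none is needed for positivity. This paper determines the cost of having both.

Suppose the negative log posterior has its Hessian between $I$ and $\kappa I$. We construct an exactly unbiased, always positive definite estimator from at most $\lceil\frac14\sqrt\kappa\log 4d\rceil$ products. For $d=10^4$ and $\kappa=100$, it uses 27 products.

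Our main result is that no estimator does substantially better. The least bias of a positive semidefinite estimator with $k$ products is

$$
\Theta\Big(\frac{\sqrt\kappa}{k}\rho^{-2k}\Big)\quad\text{if }\ 16\le\rho^{2k}\le\frac{c_0\,d}{k^8\log d},
\qquad\qquad 0\quad\text{if }\ \rho^{2k}\ge4d,
$$

where $c_0$ is an absolute constant. This gives the leading constant in the number of products. It also shows that, for fixed $k$, the largest step size that is always safe for an unbiased update scales as $d^{-1/(2k)}$, up to a logarithmic factor.

Finally, the sufficient condition given by Wu and Gardner asks the likelihood part of the estimate to have the correct sign by itself. We show that this stronger condition requires all $d$ products. Any saving must therefore use the curvature supplied by the prior or by the current iterate.

## 2 Background

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\operatorname{adj}$ is the adjugate. The Chebyshev polynomial $T_k$ satisfies $T_k(\cosh\theta)=\cosh k\theta$. The letter $C$ and the symbol $\mathcal O$ involve absolute constants in all statements about query complexity. Throughout, $d\ge4$, $k\ge1$, $\kappa>1$, and

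$$
\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\theta=\log\rho\ge\frac2{\sqrt\kappa},\qquad a=\cosh\theta=\frac{\kappa+1}{\kappa-1},\qquad\sinh\theta=\frac{2\sqrt\kappa}{\kappa-1}.
$$

### 2.1 Stochastic Natural Gradient Updates

Let $f(z)$ be the negative log joint density and let $q=\mathcal N(\mu,\Sigma)$. A stochastic natural gradient step of size $\gamma\in(0,1]$ in the natural parameter is

$$
\Sigma_+^{-1}=(1-\gamma)\Sigma^{-1}+\gamma\widehat H,\qquad
\Sigma_+^{-1}\mu_+=(1-\gamma)\Sigma^{-1}\mu+\gamma\widehat\lambda. \tag{1}
$$

By the theorems of Bonnet and Price, the stochastic gradient is unbiased exactly when

$$
\mathbb E\widehat H=\mathbb E_q\nabla^2f,\qquad \mathbb E\widehat\lambda=\mathbb E_q[\nabla^2f\,\mu-\nabla f].
$$

It respects the domain when $\Sigma_+^{-1}\succ0$. The schedule $\gamma_t=2/(2+t)$ of Wu and Gardner starts at $\gamma_0=1$, where this means $\widehat H\succ0$.

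We assume that $\nabla^2f$ takes values in $\mathcal H_\kappa=\{H:I\preceq H\preceq\kappa I\}$. This holds for a standard Gaussian prior and a convex, $(\kappa-1)$-smooth negative log likelihood.

### 2.2 The Query Model

A *call* evaluates $f$, its gradient, or a Hessian–vector product at one point. These have comparable costs under automatic differentiation (Pearlmutter, 1994). We count the calls used to form $\widehat H$.

**Definition 1.** A *$k$-query estimator* is a measurable randomized procedure that computes at most $k$ adaptively chosen products $v\mapsto Hv$ and returns an integrable symmetric matrix $\widehat H$. On a given class of matrices, it is *positive* if $\widehat H\succeq0$ almost surely for each $H$ in the class. Its *bias* is the supremum of $\|\mathbb E\widehat H-H\|$ over the class. We write $k^*(d,\kappa)$ for the least $k$ that admits a positive unbiased estimator on $\mathcal H_\kappa$.

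This matrix problem captures the inference problem in both directions. Given an unbiased estimator, draw $z\sim q$, apply the estimator to $\nabla^2f(z)$, and set $\widehat\lambda=\widehat H\mu-\nabla f(z)$. The result is an unbiased natural gradient, whether or not the likelihood is conjugate. Conversely, for the conjugate model $f(z)=\frac12z^\top Hz$, every call can be answered with one product.

## 3 An Unbiased Estimator That Respects the Domain

If a polynomial $p$ approximates the square root and $\mathbb Euu^\top=I$, then $p(H)uu^\top p(H)$ is positive and nearly unbiased. This idea is familiar from Gaussian sampling (e.g., Chow and Saad, 2014). To remove the bias exactly, we arrange for the approximation error to be a small multiple of a square. We then subtract a rank-one estimate of that square from a reserved multiple of the identity.

Define

$$
\tau=T_k(a)^2,\qquad c=\frac{T_k(a)}{2T_k'(a)},\qquad h(x)=a-c-x+\frac c\tau T_k(x)^2 .
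$$

**Lemma 1.** *If $\rho^{2k}\ge16$, then $h=p_1^2+p_2^2$ for real polynomials $p_1,p_2$ of degree at most $k$.*

These polynomials depend only on $k$ and $\kappa$. Let $X=aI-\frac2{\kappa-1}H$, so that $H\in\mathcal H_\kappa$ if and only if $\|X\|\le1$. Draw $u$ uniformly from $\{\pm1\}^d$. With $k$ products, compute $v_1=p_1(X)u$, $v_2=p_2(X)u$ and $w=T_k(X)u$. Return

$$
\widehat H=\frac{\kappa-1}2\left[v_1v_1^\top+v_2v_2^\top+c\Big(I-\frac{ww^\top}{\max\{\tau,d\}}\Big)\right]. \tag{2}
$$

**Theorem 1.** *If $\rho^{2k}\ge16$, the estimator (2) is positive on $\mathcal H_\kappa$ and has bias at most $\frac{3\sqrt\kappa}k\rho^{-2k}$. If $\rho^{2k}\ge4d$, it is unbiased and positive definite, and*

$$
\mathbb E\|\widehat H-H\|_{\rm F}^2\le\mathbb E\big\|\tfrac12(Huu^\top+uu^\top H)-H\big\|_{\rm F}^2. \tag{3}
$$

The right side of (3) is the variance of the usual single-probe estimator in the style of Hutchinson (1989). Thus positivity costs extra products but no extra variance per probe.

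**Application to Stochastic NGVI.** When $\rho^{2k}\ge4d$, the update (1) is unbiased and respects the domain for every $\gamma\in(0,1]$. For a conjugate likelihood we may take $\widehat\lambda=-\nabla f(0)$. Since $u$ takes finitely many values, all stochastic and exact updates then stay in one compact convex subset of the natural parameter space. The map to expectation parameters is Lipschitz on this set, so the gradient variance in the sense of Wu and Gardner is bounded. All three parts of their Assumption 1 hold, and their $\mathcal O(1/t)$ rate applies without forming a Hessian.

## 4 Lower Bounds

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. If*

$$
\rho^{2k}\le\frac{c_0\,d}{k^8\log d}, \tag{4}
$$

*then every positive $k$-query estimator on $\mathcal H_\kappa$ has bias at least $\frac{\sqrt\kappa}{8k}\rho^{-2k}$.*

Where both theorems apply, the bounds differ by a factor of 24. Theorem 2 does not restrict the size of the output. An estimator may wait for a very unlikely event, such as querying a near-eigenvector, and return an enormous matrix when it occurs. The proof must therefore control rare sequences of answers as well as typical ones.

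**Corollary 1 (Number of calls).**

$$
\frac{\log d-4\log\kappa-9\log\log d-C}{2\log\rho}\ \le\ k^*(d,\kappa)\ \le\ \left\lceil\frac{\log4d}{2\log\rho}\right\rceil .
$$

*In particular, $k^*=(1+o(1))\frac{\log d}{2\log\rho}$ if $\kappa$ is fixed or $2\le\kappa\le d^{o(1)}$. Also, $k^*=\Theta(\sqrt\kappa\log d)$ for $2\le\kappa\le d^{1/5}$.*

A smaller step lets the current precision absorb some negative curvature in $\widehat H$. The next result measures this trade.

**Corollary 2 (Safe step sizes).** *Fix $\Sigma\succ0$ and $\beta>0$. Let $\gamma^*$ be the supremum of those $\gamma\in(0,1)$ for which some unbiased $\widehat H$, formed from $k$ calls, gives $\Sigma_+^{-1}\succ0$ almost surely for every $f$ with $0\preceq\nabla^2f\preceq\beta\Sigma^{-1}$. For $d$ sufficiently large in terms of $k$,*

$$
2\,d^{-1/(2k)}\ \le\ \frac{\beta\gamma^*}{1-\gamma^*}\ \le\ C\Big(\frac{\log d}d\Big)^{1/(2k)} .
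$$

Remark 2 of Wu and Gardner secures the domain by a sign condition on the likelihood term alone. For that term, log-concavity gives no positive lower bound on the curvature.

**Theorem 3.** *No $(d-1)$-query estimator is both positive and unbiased on $\{H:0\prec H\prec I\}$.*

Since $d$ queries recover $H$, this bound is exact.

**Additional Discussion.** The lower bounds concern a fixed budget per step. If only the expected number of calls is limited, one may return $I+\frac dk(H-I)$ with probability $k/d$ and $I$ otherwise, at the price of occasionally forming the whole Hessian. The bounds also concern black-box access. A model with an explicitly factored Hessian, such as logistic regression, offers other positive estimators.

## 5 Related Work

Convergence theory for stochastic NGVI has been extended by Sun et al. (2025) to non-conjugate mean-field models, by Guilmeau et al. (2026) to projections and general schedules, and by Lai and Chen (2026) to Fisher–Rao discretizations with sampled Hessians. Kim et al. (2026) study the benefit of Price's estimator in other geometries. These works analyze given estimators, whereas we ask which estimators exist.

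Practical methods often secure positivity by a Gauss–Newton approximation (Khan et al., 2018) or by a second-order correction to the update (Lin et al., 2020). Any such rule returns a positive estimate of the exactly updated precision. When it uses $k$ black-box calls, Theorem 2 bounds its bias from below after the rescaling in Corollary 2. Martens et al. (2012) obtain unbiased low-rank Hessian estimates from the computational graph, without a general positivity guarantee. Jacob and Thiery (2015) study the conflict between unbiasedness and nonnegativity for scalar functions of a mean.

The closest lower bounds are in the matrix–vector model. Braverman et al. (2020) condition Wishart matrices on adaptive queries, and our Lemma 2 is a general form of that standard step. Chewi et al. (2023) prove an $\Omega(\sqrt\kappa\log d)$ bound for Gaussian sampling by a reduction to block Krylov methods. Dereziński et al. (2026, Theorem E.2) obtain the leading term $\frac14\sqrt\kappa\log d$ for solving positive definite systems to accuracy $1/d$. We borrow from this literature the use of rotation-invariant instances and Chebyshev extremal problems. Those results bound success probabilities, and so do not control the mean of an unbounded output. Our proof instead constructs a matrix-valued dual certificate from random eigenvalue multiplicities.

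## 6 Conclusion

An unbiased natural gradient that respects the domain needs about $\log d/(2\log\rho)$ automatic differentiation calls, and a rank-three correction of a multiple of the identity attains this count. Two questions remain. Our bounds do not match for finite $\kappa$ beyond roughly $d^{1/4}$. For non-conjugate likelihoods, our construction uses Hessian–vector products, and we have not determined the cost when only gradients are available.

## Appendix A. Proofs for §3

**Proof of Lemma 1.** The function $T_k^2$ is convex on $[1,\infty)$, and its tangent at $a$ is $\tau(1+(x-a)/c)$. Hence $h\ge0$ on $[1,\infty)$.

Next, $T_k(a)>\rho^k/2\ge2$. Convexity of $T_k$ on $[1,\infty)$ gives

$$T_k'(a)(a-1)\ge T_k(a)-1\ge T_k(a)/2,$$

that is, $c\le a-1$. Hence $h(x)\ge a-c-x\ge0$ for $x\le1$. A nonnegative real polynomial of degree $2k$ is a sum of two squares of polynomials of degree at most $k$. ∎

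**Proof of Theorem 1.** Since $\|T_k(X)\|\le1$, we have $\|w\|^2\le d$. So (2) is positive semidefinite, and it is positive definite if $\tau>d$. Using $\mathbb Euu^\top=I$ and Lemma 1,

$$
\mathbb E\widehat H-H=\frac{(\kappa-1)c}2\Big(\frac1\tau-\frac1{\max\{\tau,d\}}\Big)T_k(X)^2 .
$$

Because $T_k'(a)=k\sinh k\theta/\sinh\theta$ and $\cosh k\theta\ge2$,

$$
\frac{(\kappa-1)c}2=\frac{\sqrt\kappa}{2k}\coth k\theta\le\frac{\sqrt\kappa}{\sqrt3\,k}.
$$

The inequality $\tau>\rho^{2k}/4$ now gives both claims about the bias, as well as $\tau>d$ when $\rho^{2k}\ge4d$.

In that case, $\|u\|^2=d$ gives

$$\operatorname{tr}\widehat H=\frac{\kappa-1}2\big[u^\top((a-c)I-X)u+cd\big]=u^\top Hu.$$

By positivity and Cauchy–Schwarz,

$$
\|\widehat H\|_{\rm F}^2\le(u^\top Hu)^2\le\tfrac12\big(\|Hu\|^2\|u\|^2+(u^\top Hu)^2\big)=\big\|\tfrac12(Huu^\top+uu^\top H)\big\|_{\rm F}^2 .
$$

Both estimators have mean $H$, so (3) follows. ∎

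## Appendix B. Proof of the Main Theorem

**Roadmap.** We construct a random matrix $W$ whose conditional mean is positive semidefinite after any $k$ queries, but whose inner product with $H$ is negative on average. A positive estimator must then be biased. §B.1 shows that it suffices to check fixed queries. §B.2 defines the instance. §B.3 shows that the conditional means of its normalized spectral projections are nearly polynomial in the eigenvalue. §B.4 obtains $W$ by extrapolating this polynomial to a negative eigenvalue of $H$.

Write $\widehat G=\frac2{\kappa-1}\widehat H$. This is a positive estimator of $aI-X$ on $\{\|X\|\le1\}$, and products with $H$ and with $X$ are equivalent. Let $b$ be its bias, which we may assume finite.

### B.1 Removing Adaptivity

The *transcript* of an estimator consists of its random seed and the answers it receives. By discarding redundant queries and adding unused ones, we may assume that it makes exactly $k$ orthonormal queries.

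**Lemma 2.** *Run an estimator on a random symmetric matrix $Y$ with Lebesgue density $p$, and let $V\in\mathbb R^{d\times k}$ contain its queries. Given the transcript, $Y$ has density proportional to $p$ on the affine slice $\{Y':Y'V=YV\}$.*

*Proof.* Condition on the seed and use induction on the number of queries. Given the previous answers, the next query is a fixed linear map on the current slice. By Fubini's theorem, conditioning on its value restricts the density to the corresponding fiber. ∎

**Lemma 3.** *Let $(X,W)$ be a bounded pair of random symmetric matrices with $\|X\|\le1$, whose law is invariant under simultaneous orthogonal conjugation. Suppose that $\mathbb E[W\mid XV]\succeq0$ for a fixed $V\in\mathbb R^{d\times k}$ with orthonormal columns. Then*

$$
\mathbb E\langle W,aI-X\rangle+b\,\mathbb E\|W\|_*\ge0 .
$$

*Proof.* By invariance, the hypothesis holds for every such $V$. Let $Y=(1-\varepsilon)X+\varepsilon\Xi$, where $0<\varepsilon<1$ and $\Xi$ is independent and uniform on the symmetric matrices of norm at most one. Let $\varphi$ be the density of $\varepsilon\Xi$. Then $\|Y\|\le1$, the matrix $Y$ has a density $p$, and

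$$
p(y)\,\mathbb E[W\mid Y=y]=\mathbb E\big[W\varphi(y-(1-\varepsilon)X)\big]. \tag{5}
$$

On any fixed slice $\{y:yV=M\}$, the integral of $\varphi(y-(1-\varepsilon)X)$ is a bounded nonnegative function of $XV$. So the integral of (5) over every slice is positive semidefinite.

Run the estimator on $Y$. By Lemma 2, the mean of $W$ given the transcript is positive semidefinite. Since $\widehat G\succeq0$ is a function of the transcript,

$$
0\le\mathbb E\langle W,\widehat G\rangle\le\mathbb E\langle W,aI-Y\rangle+b\,\mathbb E\|W\|_* .
$$

Let $\varepsilon\to0$. ∎

### B.2 The Hard Instance

Since $\rho>1$, condition (4) implies $d/\log d\ge k^8/c_0$. We take $c_0$ small throughout. Set

$$
J=\Big\lfloor\frac d{20k}\Big\rfloor\ge\max\Big\{k+3,\frac d{40k}\Big\},\qquad\nu=\frac{4\log d}J,\qquad x_i=\cos\frac{i\pi}{2k}\quad(0\le i\le2k).
$$

Draw independent integers $j_1,\dots,j_{2k}$ with probabilities proportional to $e^{-\nu|j|}$ on $|j|\le J+1$. Define

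$$
n_i=4J+2j_i\ \ (i\ge1),\qquad n_0=d-\sum_{i\ge1}n_i,\qquad m_i=n_i-k-1 .
$$

Every $m_i$ is at least $J$. Let $\pi$ be the law of $n=(n_i)$, and let $\mathcal B$ be the event that all $|j_i|\le J$. Then

$$
\mathbb P(\mathcal B^c)\le4ke^{-\nu J}\le d^{-3}. \tag{6}
$$

Given $n$, split $\mathbb R^d$ uniformly at random into orthogonal subspaces of dimensions $n_i$. Let $P_i$ be the projections onto them, and put $X=\sum_ix_iP_i$.

Fix $V\in\mathbb R^{d\times k}$ with orthonormal columns and set $S_i=V^\top P_iV$. Given $n$, the tuple $S=(S_i)$ has the matrix Dirichlet law (Olkin and Rubin, 1964). That is, the joint density of $(n,S)$ is proportional to

$$
\pi(n)\prod_i\frac{(\det S_i)^{m_i/2}}{\Gamma_k(n_i/2)}\qquad\text{on }\Big\{S_i\succ0,\ \sum_iS_i=I\Big\}, \tag{7}
$$

where $\Gamma_k(s)$ is a constant multiple of $\prod_{t=0}^{k-1}\Gamma(s-t/2)$.

Let $A=\sum_ix_iS_i$ and $A_2=\sum_ix_i^2S_i$. Then

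$$
XV=VA+UB,\qquad B=(A_2-A^2)^{1/2},
$$

where $[V,U]$ has orthonormal columns. The matrix $B$ is invertible, because $B^2=\sum_i(x_iI-A)S_i(x_iI-A)$ and the $x_i$ are distinct.

Rotations that fix $V$ preserve $(n,S)$ and act transitively on the possible $U$. So $U$ is independent of $(n,S)$. Therefore, given $XV$, the pair $(n,S)$ has the density (7) restricted to the affine space

$$
\sum_iS_i=I,\qquad\sum_ix_iS_i=A,\qquad\sum_ix_i^2S_i=A_2 . \tag{8}
$$

This space has dimension $r=(2k-2)k(k+1)/2\le k^3$.

### B.3 Conditional Means Are Nearly Polynomial

Call a value of $XV$ *regular* if $\mathbb P(\mathcal B^c\mid XV)\le1/d$. For a regular value, write $\mathbb E'$ for expectation given both $XV$ and $\mathcal B$, and let $\bar Z_i=\mathbb E'[S_i/n_i]$.

**Lemma 4.** *For every regular value there are a number $s>0$ and a symmetric $k\times k$ matrix polynomial $\Pi$ of degree at most two such that, for all $i$, we have $\Pi(x_i)\succ0$ and*

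$$
\Big|\frac{\det\Pi(x_i)}s-1\Big|\le\delta,\qquad(1-\delta)\bar Z_i\preceq\frac{\operatorname{adj}\Pi(x_i)}s\preceq(1+\delta)\bar Z_i,\qquad\delta=\frac{Ck^5\log d}d .
$$

*Proof.* Put $Z_i=S_i/m_i$, $L_i=\log\det Z_i$ and $\Pi_i=\mathbb E'Z_i^{-1}\succ0$.

*Step 1: integration by parts in $S$.* Since $m_i>2$, the density (7), extended by zero, is $C^1$ with compact support on (8). All expectations below are finite. The gradient of the log density in $S_i$ is $\frac12Z_i^{-1}$.

Integrating directional derivatives shows that $(\Pi_i)$ is orthogonal to the tangent space of (8). The orthogonal complement of that space consists of the tuples $(M_0+x_iM_1+x_i^2M_2)_i$ with symmetric $M_0,M_1,M_2$. Hence $\Pi_i=\Pi(x_i)$ for a quadratic $\Pi$.

The tangent vector field $S-\mathbb E'S$ has divergence $r$. The divergence theorem gives $r+\frac12\mathbb E'\sum_i\langle Z_i^{-1},S_i-\mathbb E'S_i\rangle=0$, which rearranges to

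$$
\mathbb E'\sum_im_i\big(\operatorname{tr}(\Pi_iZ_i)-k\big)=2r. \tag{9}
$$

For $k=1$ the space (8) is a point, and both conclusions hold trivially.

*Step 2: summation by parts in $n$.* Take distinct indices $i,l$, one of which is $0$. Let $n^+$ be obtained from $n$ by adding $2$ to $n_i$ and subtracting $2$ from $n_l$. If $n\in\mathcal B$, then $n^+$ lies in the support of $\pi$. The ratio of (7) at $(n^+,S)$ to its value at $(n,S)$ is

$$
\varrho=\frac{\pi(n^+)}{\pi(n)}\,\frac{\det S_i}{\det S_l}\,\prod_{t=0}^{k-1}\frac{n_l-2-t}{n_i-t}.
$$

Each of $(n_i-t)/m_i$ and $(n_l-2-t)/m_l$ lies in $[1,1+(k+1)/J]$. Therefore

$$
|\log\varrho-(L_i-L_l)|\le\nu+k(k+1)/J .
$$

Let $\phi(n)\in[0,1]$ change by at most $2/d$ under such shifts. Then

$$
\mathbb E'[\phi\varrho]=\sum_{n\in\mathcal B}\phi(n)\frac{\mathbb P(n^+\mid XV)}{\mathbb P(\mathcal B\mid XV)}\le\mathbb E'\phi+\frac4d .
$$

Indeed, the terms with $n^+\in\mathcal B$ contribute at most $\mathbb E'\phi+2/d$, and the others contribute at most $2/d$ by regularity. Using $\log\varrho\le\varrho-1$ for both orders of the pair, we obtain

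$$
\big|\mathbb E'[\phi\,(L_i-L_0)]\big|\le\varepsilon_1:=\nu+\frac{k(k+1)}J+\frac4d=\mathcal O\Big(\frac{k^3\log d}d\Big). \tag{10}
$$

Apply (10) with $\phi=1$ and with $\phi=m_i/d$. Since $\sum_im_i$ is constant,

$$
\Big|\sum_i\operatorname{Cov}'(m_i,L_i)\Big|=\Big|\sum_{i\ge1}\operatorname{Cov}'(m_i,L_i-L_0)\Big|\le4kd\varepsilon_1. \tag{11}
$$

*Step 3: combining the two steps.* Define

$$
\Delta_i=\log\det\Pi_i+\mathbb E'L_i,\qquad D_i=\operatorname{tr}(\Pi_iZ_i)-k-(L_i-\mathbb E'L_i).
$$

Concavity of $\log\det$ gives $\Delta_i\ge0$. The inequality $\operatorname{tr}M-k\ge\log\det M$ for $M=\Pi_i^{1/2}Z_i\Pi_i^{1/2}$ gives $D_i\ge\Delta_i$. By (9), (11) and $m_i\ge J$,

$$
J\sum_i\mathbb E'D_i\le\mathbb E'\sum_im_iD_i\le2k^3+4kd\varepsilon_1 .
$$

Consequently,

$$
0\le\Delta_i\le\mathbb E'D_i=\operatorname{tr}(\Pi_i\,\mathbb E'Z_i)-k\le\varepsilon_2=\mathcal O\Big(\frac{k^5\log d}d\Big). \tag{12}
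$$

Operator convexity of the inverse gives $\mathbb E'Z_i\succeq\Pi_i^{-1}$. Together with the trace bound in (12), this gives $\mathbb E'Z_i\preceq(1+\varepsilon_2)\Pi_i^{-1}$. Since $S_i/n_i=(m_i/n_i)Z_i$,

$$
\Big(1-\frac{k+1}J\Big)\Pi_i^{-1}\preceq\bar Z_i\preceq(1+\varepsilon_2)\Pi_i^{-1}.
$$

Finally, set $s=\exp(-\mathbb E'L_0)$. By (10) and (12), $|\log(\det\Pi_i/s)|\le\varepsilon_1+\varepsilon_2$. The lemma follows from $\operatorname{adj}\Pi_i=(\det\Pi_i)\Pi_i^{-1}$. ∎

### B.4 The Certificate

Let $y=\cosh(\theta+1/k)$ and $\Lambda=T_{2k}(y)$. Then

$$
y-a\ge\frac{\sinh\theta}k+\frac a{2k^2},\qquad1\le\Lambda\le e^2\rho^{2k}. \tag{13}
$$

By (4), for small $c_0$,

$$
\delta\Lambda\le Cc_0k^{-3}<1,\qquad\Lambda/J\le1/(2k). \tag{14}
$$

Let $\ell_0,\dots,\ell_{2k}$ be the Lagrange polynomials of the nodes $x_i$. For $x>1$, the sign of $\ell_i(x)$ is $(-1)^i=T_{2k}(x_i)$. Hence $\sum_i|\ell_i(x)|=T_{2k}(x)\le\Lambda$ on $[1,y]$. Define

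$$
W_0=\sum_i\ell_i(y)\frac{P_i}{n_i}.
$$

Interpolation reproduces $1$ and $x$, so

$$
\operatorname{tr}W_0=1,\qquad\langle W_0,aI-X\rangle=a-y,\qquad\|W_0\|_*=\Lambda,\qquad\|W_0\|\le\frac1{2k}. \tag{15}
$$

**Lemma 5.** *For every regular value of $XV$, we have $\mathbb E'W_0\succeq-(\delta\Lambda/J)I$.*

*Proof.* Let $\mathcal K$ be the column span of $[V,U]$. The conditional law is invariant under orthogonal maps that fix $\mathcal K$ pointwise. So $\mathbb E'W_0$ is block diagonal and is scalar on $\mathcal K^\perp$. By (15), its trace on the $2k$-dimensional space $\mathcal K$ is at most $1$, and its full trace is $1$. The scalar is therefore nonnegative.

For the block on $\mathcal K$, note that $P_iU=P_iV(x_iI-A)B^{-1}$. Define

$$
R(x)=\begin{bmatrix}I\\B^{-1}(xI-A)\end{bmatrix},\qquad K_i=R(x_i)\bar Z_iR(x_i)^\top,\qquad Q(x)=\frac1sR(x)\operatorname{adj}\Pi(x)\,R(x)^\top .
$$

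Then $K_i$ is the compression of $\mathbb E'[P_i/n_i]$ to $\mathcal K$, so $\|K_i\|\le1/J$. Lemma 4 gives $\|K_i-Q(x_i)\|\le\delta/J$. The polynomial $Q$ has degree at most $2+2(k-1)=2k$. Hence the block on $\mathcal K$ satisfies

$$
\sum_i\ell_i(y)K_i\succeq Q(y)-\frac{\delta\Lambda}JI .
$$

It remains to show that $Q(y)\succeq0$. The polynomial $\det\Pi$ has degree at most $2k$. By interpolation and Lemma 4, $|\det\Pi(x)/s-1|\le\delta\Lambda<1$ on $[1,y]$. Thus $\Pi$ is nonsingular on this interval. It is positive definite at $x_0=1$, so it is positive definite at $y$, and so is its adjugate. ∎

**Proof of Theorem 2.** Define

$$
W=\mathbf 1_{\mathcal B}W_0+gI,\qquad g=\frac{\delta\Lambda}J+d\,\mathbf 1_{\mathcal B^c}.
$$

For a regular value of $XV$, Lemma 5 gives $\mathbb E[W\mid XV]\succeq0$. For any other value, $\mathbb E[g\mid XV]\ge1\ge\|W_0\|$, and the same conclusion holds. Lemma 3 and (15) yield

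$$
0\le\mathbb P(\mathcal B)\,(a-y+b\Lambda)+(a+1+b)\,d\,\mathbb Eg . \tag{16}
$$

By (6) and (14),

$$d\,\mathbb Eg\le40k\delta\Lambda+1/d\le Cc_0/k^2.$$

Suppose that $b\Lambda\le\sinh\theta/k$. Then $b\le a$. By (13) and $\mathbb P(\mathcal B)\ge\frac12$, the right side of (16) is at most $-a/(4k^2)+3Cc_0a/k^2$. This is negative for small $c_0$, a contradiction. The bias of $\widehat H$ is therefore

$$
\frac{\kappa-1}2\,b>\frac{\kappa-1}2\cdot\frac{\sinh\theta}{k\Lambda}\ge\frac{\sqrt\kappa}{e^2k}\rho^{-2k}\ge\frac{\sqrt\kappa}{8k}\rho^{-2k}.\qquad∎
$$

## Appendix C. Remaining Proofs for §4

**Proof of Corollary 1.** The upper bound is Theorem 1, and it implies $k^*\le C\sqrt\kappa\log d$. An estimator with no queries cannot be unbiased, so $k^*\ge1$. By Theorem 2, condition (4) fails at $k^*$. Hence $\rho^{2k^*}\ge d/(C\kappa^4\log^9d)$. Take logarithms. ∎

**Proof of Corollary 2.** The affine map $H\mapsto I+\frac\gamma{1-\gamma}\Sigma^{1/2}H\Sigma^{1/2}$ sends $\{0\preceq H\preceq\beta\Sigma^{-1}\}$ onto $\mathcal H_\kappa$, where

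$$
\frac{\beta\gamma}{1-\gamma}=\kappa-1=\frac{4\rho}{(\rho-1)^2}.
$$

This map preserves query counts and unbiasedness. Also, $\Sigma_+^{-1}\succ0$ exactly when the image of $\widehat H$ is positive definite.

By Theorem 1 and §2.2, the value $\rho=(4d)^{1/(2k)}$ is achievable. It gives $\kappa-1\ge4/\rho\ge2d^{-1/(2k)}$.

Conversely, Theorem 2 forces $\rho>(c_0d/(k^8\log d))^{1/(2k)}$. For large $d$ this is at least $2$, so $\kappa-1\le16/\rho$. The factor $(k^8/c_0)^{1/(2k)}$ is bounded by an absolute constant. ∎

**Proof of Theorem 3.** Suppose such an estimator exists, and run it on $H$ uniform on $\{0\prec H\prec I\}$. By Lemma 2, given the transcript, $H$ is uniform on a segment

$$
H=H_0+t\,ww^\top,\qquad0<t<t_1 .
$$

Here $w$ is a unit vector orthogonal to the queries $V$, and $H_0\succeq0$ has rank $d-1$. The determinant $s=\det H$ is proportional to $t$. So it is uniform on an interval $(0,\Theta)$, where $\Theta\le1$ depends on the transcript.

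Let $\mathsf m$ be the law of the transcript weighted by $1/\Theta$. For $\alpha>0$ and measurable $F(H)\succeq0$, unbiasedness and Tonelli's theorem give

$$
\int\!\!\int_0^\Theta\langle F(H),\widehat H\rangle\,\alpha s^{\alpha-1}\,ds\,d\mathsf m=\alpha\,\mathbb E\big[\langle F(H),H\rangle(\det H)^{\alpha-1}\big]. \tag{17}
$$

Set $N_\alpha=\alpha\,\mathbb E(\det H)^{\alpha-1}=\int\Theta^\alpha d\mathsf m$. As $\alpha\downarrow0$, this increases to a limit $N_0>0$. To see that $N_0$ is finite, use $1\le e^{d-\operatorname{tr}H}$ and extend the integral to all $H\succ0$. The multivariate gamma integral then bounds $N_\alpha$ by $\alpha\prod_{i=0}^{d-1}\Gamma(\alpha+i/2)$ times a constant depending only on $d$. This stays bounded as $\alpha\downarrow0$.

We apply (17) twice. First take $F(H)=H^{-1}$, so that the right side is $dN_\alpha$. Block inversion gives

$$
H^{-1}=G+t^{-1}vv^\top,\qquad G=V(V^\top HV)^{-1}V^\top,
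$$

where $v$ spans $\ker H_0$, and both $G$ and $v$ depend only on the transcript. Finiteness of (17) at $\alpha=1$ forces $v^\top\widehat Hv=0$ almost surely. Since $\widehat H\succeq0$, its range then lies in that of $H_0$. Together with $H_0GH_0=H_0$, this gives

$$
\langle H^{-1},\widehat H\rangle=\langle G,\widehat H\rangle=\langle H_0^+,\widehat H\rangle=:\psi,
$$

where $H_0^+$ is the pseudoinverse. Now (17) reads $\int\psi\,\Theta^\alpha d\mathsf m=dN_\alpha$. By monotone convergence, $\int\psi\,d\mathsf m=dN_0$.

Next let $F(H)$ be $H^{-1}$ with the spectral term for the smallest eigenvalue of $H$ deleted. That eigenvalue is almost surely simple. The right side of (17) is now $(d-1)N_\alpha$. As $s\downarrow0$, we have $F(H)\to H_0^+$. Moreover, the mass of $\alpha s^{\alpha-1}ds$ on any interval $(0,\varepsilon)$ tends to one as $\alpha\downarrow0$. So the lower limit of the inner integral is at least $\psi$, and Fatou's lemma gives $\int\psi\,d\mathsf m\le(d-1)N_0$.

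Since $0<N_0<\infty$, the two conclusions contradict each other. ∎
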